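# Optimal Complexity versus Iterate Convergence in Lipschitz-Free Proximal Gradient Methods for Composite Nonconvex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proximal gradient methods that use neither the Lipschitz constant nor the values of the smooth loss. The last-iterate guarantees of the recent method AEPG assume that its stepsize eventually falls below a threshold set by that unknown constant. We show that this reflects a general obstruction.

Consider any deterministic rule that chooses diagonal stepsizes (bounded above and well conditioned) and extrapolation weights (bounded away from one) from the whole history of iterates and gradients. If its stepsizes never increase and its worst-case complexity is $\mathcal O(\epsilon^{-2})$, then its iterates are bounded but fail to converge on some semi-algebraic problem in $\mathbb R^6$. This problem has a loss with Lipschitz gradient and a fixed nonconvex constraint. We also show that accumulating $p$-th powers of the step lengths makes bounded iterates converge on all semi-algebraic problems exactly when $p\le1$.

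We then give a variance-reduced method with nonmonotone stepsizes that has both properties. For $N$ smooth components, with the loss and the regularizer bounded below, it reaches expected $\epsilon$-stationarity with $\mathcal O(N+\sqrt N\epsilon^{-2})$ gradient evaluations. Under a Kurdyka–Łojasiewicz (KL) assumption that covers all semi-algebraic problems, every bounded run converges. A variant with two extra component gradients per iteration also attains the KL rates on almost every bounded run. No condition on the stepsize is assumed.

## 1 Introduction

We consider the problem

$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x)\triangleq f(\mathbf x)+h(\mathbf x),\qquad f\triangleq\frac1N\sum_{i=1}^Nf_i, \tag{1}$$

where each $f_i$ is $L$-smooth with $L$ unknown, and $h$ may be nonconvex and nonsmooth. Sparse regression and optimization over algebraic sets are typical examples. A method for (1) should find approximate stationary points at the optimal rate, and its iterates should converge. We ask when a Lipschitz-free method can do both.

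**Variance Reduction and Adaptive Stepsizes.** Recursive gradient estimators (Nguyen et al., 2017; Fang et al., 2018) give the complexity $\mathcal O(N+\sqrt N\epsilon^{-2})$, also for nonconvex $h$ (Xu et al., 2019). This order is optimal (Peng et al., 2026). AdaGrad-type stepsizes remove the need to know $L$ (Ward et al., 2020; Kavis et al., 2022), and they can be driven by iterate differences (Bach & Levy, 2019; Ene et al., 2021). AEPG and AEPG-SPIDER (Yuan, 2025), our starting point, combine these ideas for (1).

**Convergence of the Iterates.** Bounded proximal gradient sequences converge on KL functions when descent is enforced by a small stepsize (Attouch et al., 2013) or a line search (Jia et al., 2023). AdaGrad converges on smooth convex functions that attain their minimum (Traoré & Pauwels, 2021). It can fail on a Mexican-hat function, which is not semi-algebraic (Besançon & Le, 2026). The KL results of Yuan (2025) rest on Assumptions 4.5 and 4.10 of that paper, which require the inverse stepsize to exceed a multiple of $L$ eventually. The algorithms do not enforce this.

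**Existing Challenges.** (i) A rule that remembers its history can compute the least Lipschitz constant compatible with all gradients seen so far. A counterexample for all rules must therefore look like a very smooth problem forever. (ii) It must also be semi-algebraic, so it cannot be built by modifying the loss at each of infinitely many steps. (iii) On the positive side, driving the stepsize to zero restores descent but can destroy the optimal complexity.

Table 1: Guarantees for Problem (1). The last two columns concern bounded iterates on KL functions.

| Method | Lipschitz-free | Gradient evaluations | Convergence | KL rates |
|---|---|---|---|---|
| Constant stepsize | ✗ | $\mathcal O(N\epsilon^{-2})$ | ✔ | ✔ |
| AEPG-SPIDER | ✔ | $\mathcal O(N+\sqrt N\epsilon^{-2})$ | can fail (Corollary 3.3) | under a stepsize condition |
| CPG-SPIDER, Option L | ✔ | $\mathcal O(N+\sqrt N\epsilon^{-2})$ | every run | not claimed |
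| CPG-SPIDER, Option P | ✔ | $\mathcal O(N+\sqrt N\epsilon^{-2})$ | almost surely | almost surely |

**Contributions.** (***i***) No monotone gradient rule (Definition 2.2) has both optimal complexity and convergent iterates on semi-algebraic problems (Theorem 3.1). (***ii***) For power accumulators, the exact threshold for convergence is $p=1$ (Theorem 3.4). (***iii***) The Capped Proximal Gradient method CPG-SPIDER has optimal complexity in $N$ and $\epsilon$, without a bounded domain (Section 4). (***iv***) Its bounded runs converge under the KL assumption alone, in the senses shown in Table 1 (Section 5).

**Notations.** We write $\mathbf d^t\triangleq\mathbf x^{t+1}-\mathbf x^t$ and $\|\partial F(\mathbf x)\|\triangleq\operatorname{dist}(\mathbf 0,\partial F(\mathbf x))$, where $\partial$ is the limiting subdifferential. The symbol $\div$ denotes element-wise division, and $\iota_\Omega$ is the indicator function of $\Omega$. We set
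$$\operatorname{Prox}_h(\mathbf a;\mathbf v)\triangleq\arg\min_{\mathbf x}\ h(\mathbf x)+\tfrac12\textstyle\sum_j\mathbf v_j(\mathbf x_j-\mathbf a_j)^2.$$

## 2 The Proposed Algorithms

**Assumption 2.1.** Each $f_i$ has an $L$-Lipschitz gradient. The function $h$ is proper and lower semicontinuous, and its proximal operator is evaluated exactly. Both $f$ and $h$ are bounded below, and $\Delta\triangleq F(\mathbf x^0)-\inf f-\inf h<\infty$.

This assumption is in force throughout. We first define the methods covered by the impossibility theorem.

**Definition 2.2.** Fix $\underline v>0$ and $\theta\in[0,1)$. A *gradient rule* starts from $\mathbf y^0=\mathbf x^0$ and iterates

$$\mathbf x^{t+1}\in\operatorname{Prox}_h(\mathbf y^t-\nabla f(\mathbf y^t)\div\mathbf v^t;\mathbf v^t),\qquad\mathbf y^{t+1}=\mathbf x^{t+1}+\sigma^t\mathbf d^t. \tag{2}$$

The factor $\mathbf v^t\ge\underline v\mathbf 1$, the weight $\sigma^t\in[0,\theta]$ and the choice of proximal point are arbitrary deterministic functions of $h$ and $(\mathbf x^s,\mathbf y^s,\nabla f(\mathbf y^s))_{s\le t}$. The rule is *monotone* if it always satisfies $\mathbf v^{t+1}\ge\mathbf v^t$ and $\max(\mathbf v^t)\le\kappa\min(\mathbf v^t)$, for a fixed $\kappa$.

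AEPG is a monotone gradient rule. Our method instead uses a scalar, nonmonotone factor and no extrapolation. Let $q\triangleq\lceil\sqrt N\rceil$, and let $\mathcal I^t$ consist of $q$ independent uniform indices. The SPIDER estimator is

$$\mathbf g^t=\begin{cases}\nabla f(\mathbf x^t),&q\mid t,\\ \mathbf g^{t-1}+\frac1q\sum_{i\in\mathcal I^t}\big(\nabla f_i(\mathbf x^t)-\nabla f_i(\mathbf x^{t-1})\big),&\text{otherwise.}\end{cases} \tag{3}$$

---

**Algorithm 1** CPG-SPIDER

Choose any $\underline v,\alpha>0$ and set $\Lambda_0=1$. For $t=0,1,\dots$:

1. Let $R_t=\sum_{s<t}\|\mathbf d^s\|$, $D_t=\sum_{s<t}\|\mathbf d^s\|^2$ and $c_t=t^{1/4}/\sqrt{1+R_t}$.
2. Option L (length): set $k_t=R_t$. Option P (probe): set $k_t=4q\Lambda_t$.
3. Set $v^t=\underline v+\alpha D_t+\min(k_t,c_t)$.
4. Compute $\mathbf g^t$ by (3), and take $\mathbf x^{t+1}\in\operatorname{Prox}_h(\mathbf x^t-\mathbf g^t/v^t;v^t\mathbf 1)$, selected measurably.
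5. Option P only: draw $i\in[N]$ and $\tau\in[0,1]$ uniformly and independently. Set $\Lambda_{t+1}=\max(\Lambda_t,1+\ell_t(i,\tau))$, where
$$\ell_t(i,\tau)\triangleq\|\nabla f_i(\mathbf x^t+\tau\mathbf d^t)-\nabla f_i(\mathbf x^t)\|/\|\mathbf d^t\|,\qquad 0/0\triangleq0.$$

---

**Remark 2.3.** The term $k_t$ supplies the damping needed by the KL argument. The cap $c_t$ limits it to what the complexity bound can afford. Since $c_t\to\infty$ on every run, the cap only delays the damping. Sampling a gradient at a random point of a step is a known device (Zhang et al., 2020).

## 3 An Impossibility Theorem

For even $m$, define the algebraic set
$$\Omega_m\triangleq\{(r,u_1,u_2,w_1,w_2,z)\in\mathbb R^6:|w_1|=|w_2|=r^m\}.$$
Projecting onto it amounts to minimizing a univariate polynomial. Let $\mathcal F$ be the class of instances with $h=\iota_{\Omega_6}$, $\mathbf x^0\in\Omega_6$, $f$ $1$-smooth, and $f(\mathbf x^0)-\inf f\le1$.

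**Theorem 3.1.** (Proof in Appendix B.4, **Impossibility**) *Suppose that a gradient rule has at least one of the following properties.*

**(a)** *There is $K$ such that $\max(\mathbf v^t)\le K$ for all $t$ and all instances in $\mathcal F$.*

**(b)** *It is monotone, and there is $C$ such that $\min_{t\le T}\|\partial F(\mathbf x^t)\|^2\le C/T$ for all $T\ge1$ and all instances in $\mathcal F$.*

*Then there are $\mathbf x^0\in\Omega_6$ and a semi-algebraic $f$, bounded below and with Lipschitz gradient, such that the iterates on $f+\iota_{\Omega_6}$ are bounded and accumulate at every point of a nontrivial segment.*

We outline the proof. The signs of $w_1$ and $w_2$ act as two switches. For each setting of the switches, the iterates descend slowly. The first switch makes $u_1$ oscillate, which keeps the motion alive. The second reverses the direction of $u_2$ at the ends of an interval. A switching step jumps over a region where $f$ changes sharply, and no gradient is evaluated there. As a result, the observed gradients also belong to a function with an arbitrarily small smoothness constant. Hiding changes of $f$ between queries is a known idea (see Chewi et al., 2023). Here one semi-algebraic function does so for all time and for all stepsizes in a given range.

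**Remark 3.2.** (i) Property (a) covers secant rules, monotone or not. It even covers the rule that uses $\underline v$ plus any fixed multiple of the least Lipschitz constant compatible with the entire history. (ii) Property (b) concerns the exact order. A monotone scalar factor that diverges slowly does give convergence, by Lemma A.3. (iii) Monotonicity cannot be dropped from (b): for $N=1$, Option L is a gradient rule that satisfies the bound in (b) and whose bounded runs converge.

**Corollary 3.3.** (Proof in Appendix B.5) *For every choice of their parameters, AEPG and AEPG-SPIDER fail to converge on some semi-algebraic problem with compact domain and $L$-smooth components. Hence Assumptions 4.5 and 4.10 of Yuan (2025) cannot be removed.*

**Theorem 3.4.** (Proof in Appendix B.5, **Sharp Threshold**) *Fix $\underline v,\alpha,p>0$. Consider (2) with $\sigma^t=0$ and $\mathbf v^t=(\underline v+\alpha\sum_{s<t}\|\mathbf d^s\|^p)\mathbf 1$. Its bounded runs converge on all semi-algebraic problems satisfying Assumption 2.1 if and only if $p\le1$.*

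## 4 Iteration Complexity

The analysis first bounds $\mathbb E[\sum_tv^t\|\mathbf d^t\|^2]$, using only $v^t\ge\underline v+\alpha D_t$. It then shows that the capped term adds $\mathcal O(\sqrt T)$ to the sum of the first $T$ residuals.

**Theorem 4.1.** (Proof in Appendix C, **Iteration Complexity**) *There is $C$, depending only on $L,\Delta,\underline v,\alpha$, such that both options satisfy*
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\partial F(\mathbf x^t)\|\Big]\le\frac C{\sqrt T}\qquad\text{for all }T\ge1.$$
*A uniformly chosen iterate is therefore $\epsilon$-stationary in expectation after $\mathcal O(N+\sqrt N\epsilon^{-2})$ component gradient evaluations.*

**Remark 4.2.** The bound is optimal in $N$ and $\epsilon$. We do not claim optimal dependence on $L$ and $\Delta$.

## 5 Convergence Rate

**Assumption 5.1.** For every bounded set $\mathcal B$ and every $\bar F\in\mathbb R$, there are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$ with the following properties. It vanishes at $0$, it is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and
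$$\varphi'(F(\mathbf x)-\bar F)\,\|\partial F(\mathbf x)\|\ge1\quad\text{whenever }\mathbf x\in\mathcal B,\ 0<F(\mathbf x)-\bar F<\eta.$$

Every lower semicontinuous semi-algebraic function satisfies this form of the KL inequality (Bolte et al., 2007).

**Theorem 5.2.** (Proof in Appendix D.1, **Finite-Length Property**) *Let Assumption 5.1 hold.*

**(a)** *With Option L and any sequence of mini-batches, a bounded run satisfies $\sum_t\|\mathbf d^t\|<\infty$ and converges to a point $\mathbf x^\infty$ with $\mathbf 0\in\partial F(\mathbf x^\infty)$.*

**(b)** *With Option P, the same holds for almost every bounded run.*

We say that $F$ has KL exponent $\tilde\sigma\in[0,1)$ at $\mathbf x^\infty$ if the inequality in Assumption 5.1 holds near $\mathbf x^\infty$ with $\bar F=F(\mathbf x^\infty)$ and $\varphi(s)=\tilde cs^{1-\tilde\sigma}$.

**Theorem 5.3.** (Proof in Appendix D.2, **Convergence Rate**) *Let Assumption 5.1 hold. For almost every bounded run of Option P, if $F$ has KL exponent $\tilde\sigma$ at $\mathbf x^\infty$, then:*

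**(a)** *If $\tilde\sigma=0$, the iterates are eventually constant.*

**(b)** *If $\tilde\sigma\in(0,\frac12]$, then $\|\mathbf x^t-\mathbf x^\infty\|=\mathcal O(\varsigma^t)$ for some $\varsigma\in(0,1)$.*

**(c)** *If $\tilde\sigma\in(\frac12,1)$, then $\|\mathbf x^t-\mathbf x^\infty\|=\mathcal O(t^{-(1-\tilde\sigma)/(2\tilde\sigma-1)})$.*

**Remark 5.4.** These are the rates that Yuan (2025) states under a stepsize condition. Our constants depend on $N$ and on the run, so we claim no rate in expectation.

## 6 Conclusions

For composite nonconvex problems, monotone stepsizes computed from gradients along the trajectory cannot give both optimal complexity and convergent iterates. A capped nonmonotone term gives both, and one random probe per step adds the KL rates. Our counterexample uses a nonconvex constraint and a loss that is not $C^2$. We leave open whether Theorem 3.1 has an analogue for $h=0$.

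# Appendix

Appendix A collects the lemmas we need. Appendices B, C and D prove the results of Sections 3, 4 and 5.

## A Relevant Lemmas

**Lemma A.1.** (Whitney extension; Stein, 1970, Chapter VI) *Let finitely many triples $(\mathbf y^t,\phi_t,\mathbf g^t)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ satisfy $|\phi_t|,\|\mathbf g^t\|\le M$. Suppose that for all $t,t'$, with $\ell=\|\mathbf y^{t'}-\mathbf y^t\|$,*
$$\|\mathbf g^{t'}-\mathbf g^t\|\le M\ell,\qquad|\phi_{t'}-\phi_t-\langle\mathbf g^t,\mathbf y^{t'}-\mathbf y^t\rangle|\le M\ell^2. \tag{4}$$
*Then some $C_nM$-smooth function, bounded in absolute value by $C_nM$, has these values and gradients. The constant $C_n$ depends only on $n$.*

**Lemma A.2.** (Attouch & Bolte, 2009) *If a nonnegative nonincreasing sequence satisfies $S_j\le C(S_{j-1}-S_j)^u$ for all large $j$, with $u\in(0,1)$, then $S_j=\mathcal O(j^{-u/(1-u)})$.*

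Now consider line 4 of Algorithm 1 with arbitrary factors $v^t>0$ and arbitrary mini-batches. Put $\mathbf e^t\triangleq\mathbf g^t-\nabla f(\mathbf x^t)$. Optimality of $\mathbf x^{t+1}$ gives

$$h(\mathbf x^{t+1})+\langle\mathbf g^t,\mathbf d^t\rangle+\tfrac{v^t}2\|\mathbf d^t\|^2\le h(\mathbf x^t), \tag{5}$$

$$\nabla f(\mathbf x^{t+1})-\mathbf g^t-v^t\mathbf d^t\in\partial F(\mathbf x^{t+1}). \tag{6}$$

Let $M_t\triangleq\max_{i,\tau}\ell_t(i,\tau)\le L$. For the epoch $jq\le t<(j+1)q$, let $X_j$ be the sum of the lengths $\|\mathbf d^t\|$ and let $\nu_j$ be the least $v^t$. Put $F_j\triangleq F(\mathbf x^{jq})$.

**Lemma A.3.** *Suppose that $\Lambda>0$ and $M_t\le\Lambda$ for all large $t$.*

**(a)** *For all large $j$, $F_{j+1}\le F_j-(\frac{\nu_j}{2q}-\Lambda)X_j^2$.*

**(b)** *If also $v^t\ge4q\Lambda$ for all large $t$, then $\sum_t\|\mathbf d^t\|^2<\infty$.*

**(c)** *If moreover $v^{t+1}/v^t\to1$, the run is bounded and Assumption 5.1 holds, then $\sum_t\|\mathbf d^t\|<\infty$.*

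*Proof.* **Part (a).** In a late epoch, (3) gives $\|\mathbf e^t\|\le2\Lambda\sum_{s=jq}^{t-1}\|\mathbf d^s\|$. Integrating $\nabla f$ along $\mathbf d^t$ and using (5),
$$F(\mathbf x^{t+1})-F(\mathbf x^t)\le-\tfrac{v^t}2\|\mathbf d^t\|^2+\Lambda\|\mathbf d^t\|^2+2\Lambda\|\mathbf d^t\|\textstyle\sum_{s=jq}^{t-1}\|\mathbf d^s\|.$$
Over the epoch, the last two terms sum to $\Lambda X_j^2$, and $\sum\|\mathbf d^t\|^2\ge X_j^2/q$.

**Part (b).** For large $j$ we have $F_j-F_{j+1}\ge\frac{\nu_j}{4q}X_j^2\ge\Lambda X_j^2$, and $F$ is bounded below.

**Part (c).** We apply the standard KL argument (Attouch & Bolte, 2009; Frankel et al., 2015) to epochs. For large $j$, (6) gives
$$\|\partial F(\mathbf x^{jq})\|\le(v^{jq-1}+2\Lambda)X_{j-1}\le3\nu_jX_{j-1}. \tag{7}$$
The values $F_j$ eventually decrease to a limit $F_\infty$. If they reach it, all later $X_j$ vanish. Otherwise put $\varphi_j\triangleq\varphi(F_j-F_\infty)$. Concavity, the KL inequality and (7) yield
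$$X_j^2\le\tfrac{4q}{\nu_j}(F_j-F_{j+1})\le12qX_{j-1}(\varphi_j-\varphi_{j+1}).$$
Hence $2X_j\le X_{j-1}+12q(\varphi_j-\varphi_{j+1})$. Summing gives, for large $j$,
$$S_j\triangleq\textstyle\sum_{i\ge j}X_i\le X_{j-1}+12q\varphi_j.\qquad\square \tag{8}$$

## B Proofs for Section 3

### B.1 The Construction

Fix an even $m\ge6$ and $K\ge\underline v$. Constants in $\mathcal O(\cdot)$ and $\asymp$ depend only on $m,K,\underline v,\theta$, and on $p$ where it appears. The symbol $o(1)$ refers to $\varepsilon\to0$, where $\varepsilon$ sets the scale of the initial point.

Call $r,u_1,u_2$ the *slow* coordinates. Let $\psi(\xi)\triangleq\operatorname{sign}(\xi)\max(|\xi|-1,0)^3$. For $r>0$, put
$$\xi_1=u_1/r-4,\qquad\xi_2=u_2,\qquad W_i=w_i/r^m,\qquad B_i=5Kr^m\psi(\xi_i).$$
For $a\in\mathbb R^2$, define
$$P_a\triangleq u_1^{2m}(r^2-4a_1-a_2u_2)+\textstyle\sum_{i=1}^2(w_i-a_ir^m)B_i.$$
Let $\mathcal R\triangleq\{0<r<1,\ |\xi_i|<3,\ |W_i|<4\}$. For $a\in\{\pm1\}^2$, differentiation gives, on $\mathcal R$,

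$$P_a=\mathcal O(r^{2m}),\quad\nabla_{\rm slow}P_a=\mathcal O(r^{2m-1}),\quad\partial_{w_i}P_a=B_i=\mathcal O(r^m),\quad\nabla^2P_a=\mathcal O(r^{m-1}). \tag{9}$$

The last bound holds because $P_a$ is affine in $w$. Note also that $P_a-P_{a'}$ depends only on the slow coordinates.

Choose a piecewise polynomial $C^2$ function $\Theta$ with $\Theta(W)=\operatorname{sign}(W)$ for $|W|\ge\frac12$. Choose a compactly supported, piecewise polynomial $C^2$ function $\chi(r,\xi_1,\xi_2,W_1,W_2)$ that equals $1$ on $\mathcal R$. Set
$$P\triangleq\chi\cdot P_{(\Theta(W_1),\Theta(W_2))}\ \text{ for }r>0,\qquad P\triangleq0\ \text{ for }r\le0.$$
For $r>0$ we have $P=r^{2m}\Phi(r,\xi,W)$, with $\Phi\in C^2$ compactly supported. Each derivative costs at most a factor $\mathcal O(r^{-m})$, so $\nabla P=\mathcal O(r^m)$ and $\nabla^2P=\mathcal O(1)$ there. Thus $P$ is bounded and semi-algebraic, and its gradient is globally Lipschitz.

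With $\lambda\triangleq(1-\theta)/2$ and $\mu\triangleq\min(1,\underline v\lambda^2)$, our instance is
$$f\triangleq P+\tfrac\mu2z^2,\qquad h\triangleq\iota_{\Omega_m},\qquad\mathbf x^{-1}=\mathbf x^0\triangleq(\varepsilon,4\varepsilon,0,\varepsilon^m,\varepsilon^m,\varepsilon).$$

A *$K$-run* is any infinite sequence obeying (2) with $\underline v\mathbf 1\le\mathbf v^t\le K\mathbf 1$ and $\sigma^t\in[0,\theta]$. Every finite such sequence extends to a $K$-run.

We write $r_t,z_t,\dots$ for the coordinates of $\mathbf x^t$, and use hats for those of $\mathbf y^t$. Let $a_{i,t}$ be the sign of $w_{i,t}$. Step $t$ *flips* switch $i$ if $a_{i,t+1}\ne a_{i,t}$.

### B.2 No $K$-Run Converges

**Lemma B.1.** *For small $\varepsilon$, every $K$-run has the following properties.*

**(a)** *It stays in $[-3,3]^6$ and accumulates at $(0,0,s,0,0,0)$ for every $|s|\le1$.*

**(b)** *$0<z_{t+1}\le\hat z_t\le z_t$ for all $t$.*

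**(c)** *If $(2m-1)(p-1)\ge2$, then $\sum_t\|\mathbf d^t\|^p=\mathcal O(\varepsilon)$.*

*Proof.* **Step 1: the coordinate $z$.** Suppose that $z_t>0$ and $0\le-d^{t-1}_z\le\lambda z_t$, as holds at $t=0$. Then $0<\hat z_t\le z_t$ and $z_{t+1}=(1-\mu/v_z^t)\hat z_t$. Therefore
$$0\le-d_z^t\le(\theta\lambda+\lambda^2)z_t=\lambda(1-\lambda)z_t\le\lambda z_{t+1}.$$
Induction proves (b). Also $z_t\to0$ and $\sum_t|d_z^t|\le\varepsilon$.

**Step 2: a single step.** Write $r=r_t$ and $a_i=a_{i,t}$. For a constant $A$ chosen below, assume
$$0<r\le2\varepsilon,\qquad|\xi_{i,t}|\le\tfrac52,\qquad\|\mathbf d^{t-1}_{\rm slow}\|\le Ar^{2m-1}. \tag{10}$$
Then $\hat r=(1+o(1))r$, $\hat\xi_i=\xi_{i,t}+o(1)$ and $a_i\hat W_i\in[1-o(1),3+o(1)]$. So $\mathbf y^t\in\mathcal R$, and $P=P_a$ near $\mathbf y^t$.

Let $\mathbf b=\mathbf y^t-\nabla f(\mathbf y^t)\div\mathbf v^t$. The projection keeps the $u$-coordinates of $\mathbf b$, and $r_{t+1}$ minimizes
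$$r'\mapsto v_r(r'-b_r)^2+\textstyle\sum_iv_{w_i}\big((r')^m-|b_{w_i}|\big)^2.$$
Comparison with $r'=b_r$ gives $r_{t+1}=b_r+\mathcal O(r^m)=(1+o(1))r$. The new sign $a_{i,t+1}$ is that of $b_{w_i}$ whenever $b_{w_i}\ne0$. Since
$$a_ib_{w_i}=\hat r^m\big(a_i\hat W_i-5K\psi(a_i\hat\xi_i)/v_{w_i}\big),$$
we obtain the switching law:
$$a_i\hat\xi_i\le1\ \Rightarrow\ \text{no flip},\qquad a_i\hat\xi_i\ge2\ \Rightarrow\ \text{flip}. \tag{11}$$

Put $\boldsymbol\delta^t\triangleq\mathbf x^{t+1}-\mathbf y^t$, so that $\mathbf d^t=\sigma^{t-1}\mathbf d^{t-1}+\boldsymbol\delta^t$. The first-order condition for $r_{t+1}$ reads
$$v_r\delta_r^t=-\partial_rP_a-mr_{t+1}^{m-1}\textstyle\sum_ia_{i,t+1}\big[v_{w_i}(w_{i,t+1}-\hat w_i)+B_i\big], \tag{12}$$
where $\partial_rP_a$ and $B_i$ are evaluated at $\mathbf y^t$. By (9) and (12), $\|\boldsymbol\delta^t_{\rm slow}\|\le C_0r^{2m-1}$ for small $\varepsilon$, with $C_0$ independent of $A$. The choice $A=2C_0/(1-\theta)$ therefore carries the last bound in (10) to time $t+1$. In particular,
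$$d_r^t=\mathcal O(r^{2m-1}),\qquad\xi_{i,t+1}-\xi_{i,t}=\mathcal O(r^{2m-2}). \tag{13}$$

Now suppose that neither step $t-1$ nor step $t$ flips a switch. The numbers $r_{t-1},r,\hat r,r_{t+1}$ differ by $\mathcal O(r^{2m-1})$. Hence $\hat w_i-a_i\hat r^m$ and $w_{i,t+1}-\hat w_i$ are $\mathcal O(r^{3m-2})$, and
$$\partial_rP_a=2\hat r\hat u_1^{2m}-m\hat r^{m-1}\textstyle\sum_ia_iB_i+\mathcal O(r^{4m-3}).$$
The terms containing $B_i$ in (12) thus cancel to leading order. Up to errors $\mathcal O(r^{4m-3})$,
$$v_r\delta_r^t=-2\hat r\hat u_1^{2m},\qquad v_{u_1}\delta^t_{u_1}=2m\hat u_1^{2m-1}(4a_1+a_2\hat u_2-\hat r^2),\qquad v_{u_2}\delta^t_{u_2}=a_2\hat u_1^{2m}.$$
Because $\hat u_1\asymp r$ and $|\hat u_2|<3$, this gives
$$-\delta_r^t\asymp r^{2m+1},\qquad a_1\delta_{u_1}^t\asymp r^{2m-1},\qquad a_2\delta_{u_2}^t\asymp r^{2m}. \tag{14}$$

**Step 3: regular steps.** Assume (10) up to time $t$, and let $H=\lceil1/r_t\rceil$. Call step $t$ *regular* if $t>H$ and none of the steps $t-H-1,\dots,t$ flips a switch. Unrolling the recursion for $\mathbf d^t$ gives
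$$\mathbf d^t_{\rm slow}=\textstyle\sum_{k=0}^H\pi_k\boldsymbol\delta^{t-k}_{\rm slow}+\mathcal O(\theta^Hr^{2m-1}),\qquad\pi_0=1,\quad0\le\pi_k\le\theta^k.$$
Over these steps, $r$ changes by a factor $1+o(1)$. By (14), a regular step therefore satisfies
$$-d_r^t\asymp r^{2m+1},\qquad a_1(\xi_{1,t+1}-\xi_{1,t})\asymp r^{2m-2},\qquad a_2(\xi_{2,t+1}-\xi_{2,t})\asymp r^{2m}. \tag{15}$$

**Step 4: blocks.** Split time into consecutive blocks. If block $j$ starts with $r=\rho_j$, it has $\lceil\rho_j^{3-2m}\rceil$ steps. We show by induction that each block starts with $0<\rho_j\le\varepsilon$ and $|\xi_i|\le\frac73$.

Write $\rho=\rho_j$. By (13), the block changes $r$ by $\mathcal O(\rho^2)$ and $\xi_i$ by $\mathcal O(\rho)$, so (10) holds throughout it. By (11), $\hat\xi_i$ moves by more than $2$ between successive flips of switch $i$. Hence *each switch flips at most once in two consecutive blocks*.

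The block thus has $\mathcal O(1/\rho)$ irregular steps. Together they change $r$ by $\mathcal O(\rho^{2m-2})$ and $\xi_i$ by $\mathcal O(\rho^{2m-3})$. With (15), this gives three facts:

- For a constant $c>0$ and all times $t\le t'$ in the block, including its endpoint,
$$r_t-r_{t'}\ge c(t'-t)\rho^{2m+1}-\mathcal O(\rho^{2m-2}). \tag{16}$$
- $\rho_j-\rho_{j+1}\asymp\rho_j^4$.
- If switch $i$ does not flip in the block, then $a_i\xi_i$ increases over the block by at least $c\rho^3$.

If $|\xi_i|<\frac94$ at the start of the block, then $|\xi_i|\le\frac73$ at its end. Otherwise $|\hat\xi_i|\ge2$ during the block and at the step before it. Then (11) forces $a_i=-\operatorname{sign}(\xi_i)$ throughout the block, so $|\xi_i|$ decreases. This completes the induction.

**Step 5: conclusion.** The second fact gives $\rho_j\to0$ and $\log(\rho_j/\rho_{j+1})\asymp\rho_j^3$. Consequently,
$$\textstyle\sum_j\rho_j^3=\infty,\qquad\sum_{i\ge j}\rho_i^k=\mathcal O(\rho_j^{k-3})\quad(k\ge4). \tag{17}$$
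If switch 2 flipped only finitely often, the third fact would make $u_2$ unbounded. So it flips infinitely often, alternately with $\hat u_2>1$ and $\hat u_2<-1$. The increments of $u_2$ tend to zero, and so do all the other coordinates. This proves (a).

Apart from $z$, block $j$ contributes $\mathcal O(\rho_j^{3-2m+(2m-1)p}+\rho_j^{mp})=\mathcal O(\rho_j^4)$ to $\sum_t\|\mathbf d^t\|^p$. Part (c) now follows from (17) and Step 1. $\square$

### B.3 Every $K$-Run Looks Smooth

**Lemma B.2.** *For small $\varepsilon$, every $K$-run and every $T$, there is an $\mathcal O(\varepsilon)$-smooth function $\tilde P(r,u,w)$ with $\sup|\tilde P|=\mathcal O(\varepsilon)$ and $\nabla\tilde P(\mathbf y^t)=\nabla P(\mathbf y^t)$ for all $t\le T$.*

*Proof.* Discard the coordinate $z$. Let $Q_t\triangleq P_{(a_{1,t},a_{2,t})}+\omega_t$, where the constants $\omega_t$ are determined by $\omega_0=0$ and $Q_{t+1}(\mathbf y^t)=Q_t(\mathbf y^t)$. The difference $E_t\triangleq Q_{t+1}-Q_t$ is zero unless step $t$ flips a switch. It depends only on the slow coordinates and vanishes at $\mathbf y^t$. By (9), $\nabla E_t=\mathcal O(r^{2m-1})$ on $\mathcal R$, and $\omega_{t+1}-\omega_t=\mathcal O(r_t^{2m})$.

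Take $\phi_t\triangleq Q_t(\mathbf y^t)$ and $\mathbf g^t\triangleq\nabla Q_t(\mathbf y^t)=\nabla P(\mathbf y^t)$. Both are $\mathcal O(\varepsilon)$ by (9) and (17). By Lemma A.1, it remains to verify (4) with $M=\mathcal O(\varepsilon)$. It suffices to treat $t<t'$, since the reverse order then holds with $2M$. Write $r=r_t$ and $\ell=\|\mathbf y^{t'}-\mathbf y^t\|$.

**Case 1: a whole block lies between the blocks of $t$ and $t'$.** Step 4 above gives $\ell\ge c'r^4$ for a constant $c'>0$. Both gradients are $\mathcal O(r^m)$, and (17) gives $\phi_{t'}-\phi_t=\mathcal O(r^{2m-3})$. So (4) holds with $M=\mathcal O(r^{m-4}+r^{2m-11})=\mathcal O(\varepsilon)$.

**Case 2: $t$ and $t'$ lie in the same block or in adjacent blocks.** Segments joining query points of these blocks lie in $\mathcal R$, with first coordinate $(1+o(1))r$. If no flip occurs between $t$ and $t'$, then $Q_{t'}=Q_t$, and (9) gives (4) with $M=\mathcal O(r^{m-1})$.

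Otherwise some switch flips exactly once, so $\ell\ge r^m$. The function $Q_{t'}-Q_t$ is a sum of at most two terms $E_k$ with $t\le k<t'$. Applying (16) in each block,
$$(t'-t)r^{2m+1}=\mathcal O(\ell+r^{2m-2})=\mathcal O(\ell).$$
The slow coordinates of $\mathbf y^k$ and $\mathbf y^{t'}$ therefore differ by $\mathcal O((t'-t)r^{2m-1})=\mathcal O(\ell/r^2)$. It follows that
$$|E_k(\mathbf y^{t'})|=\mathcal O(r^{2m-3}\ell)=\mathcal O(r^{m-3}\ell^2),\qquad\|\nabla E_k(\mathbf y^{t'})\|=\mathcal O(r^{m-1}\ell).$$
Adding these to the Taylor bounds for $Q_t$ gives (4) with $M=\mathcal O(r^{m-3})$. $\square$

### B.4 Proof of Theorem 3.1

Take $m=6$. Under (a), use the given $K$. Under (b), use $K=\max\{\underline v,\,4\kappa(C+2)/(1-\theta)\}$. Run the rule on the instance of Appendix B.1 with $\varepsilon$ small. If $\max(\mathbf v^t)\le K$ for all $t$, then Lemma B.1(a) proves the theorem.

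Suppose instead that $T$ is the first time with $\max(\mathbf v^T)>K$. The points $\mathbf y^0,\dots,\mathbf y^T$ belong to a $K$-run. Let $\tilde P$ be given by Lemma B.2.

**Under (a).** The loss $\tilde P+\frac\mu2z^2$ defines an instance in $\mathcal F$, with the same gradients at $\mathbf y^0,\dots,\mathbf y^T$. The rule therefore chooses the same $\mathbf v^T$ on it, which contradicts (a).

**Under (b).** Let $\gamma\triangleq\mu\hat z_T\in(0,\varepsilon]$. Define $\zeta(z)$ through its derivative:
$$\zeta'(z)=\begin{cases}\mu z,&z\ge\hat z_T,\\ \gamma,&-\frac1{2\gamma}\le z\le\hat z_T,\\ \max\{0,\ \gamma+\mu(z+\frac1{2\gamma})\},&z\le-\frac1{2\gamma}.\end{cases}$$
The loss $\tilde P+\zeta$ is $1$-smooth, and its initial gap is at most $\frac12+\mathcal O(\varepsilon)$. So it defines an instance in $\mathcal F$. By Lemma B.1(b), it produces the same history up to and including $\mathbf v^T$.

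On this instance, monotonicity gives $v_z^t\ge K/\kappa$ for $t\ge T$. Since $\zeta'\ge0$, the coordinate $z$ never increases, and $\hat z_t\le\hat z_T$ for $t\ge T$. Hence $|d_z^t|\le\theta|d_z^{t-1}|+\gamma\kappa/K$ for $t\ge T$.

Let $J\triangleq\lfloor(1-\theta)K/(4\kappa\gamma^2)\rfloor$. In the next $J$ steps, $z$ falls by at most
$$\frac{\varepsilon+J\gamma\kappa/K}{1-\theta}\le\frac1{2\gamma}.$$
The constraint does not involve $z$, so $\|\partial F(\mathbf x^t)\|\ge\zeta'(z_t)\ge\gamma$ for every $t\le T+J$. Property (b) then gives $J\gamma^2\le C$. But our choice of $K$ gives $J\gamma^2\ge C+2-\gamma^2>C$, a contradiction. $\square$

### B.5 Proofs of Corollary 3.3 and Theorem 3.4

**Corollary 3.3.** AEPG starts from $\mathbf v^0=\underline v\mathbf 1$ and uses weights $\sigma^t\in[0,\theta]$. With $\mathbf r^t$ the element-wise product of $\mathbf v^t$ and $\mathbf d^t$, its update is
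$$(\mathbf v_j^{t+1})^2=(\mathbf v_j^t)^2+\alpha\|\mathbf r^t\|^2+\beta(\mathbf r_j^t)^2.$$
Thus $\max(\mathbf v^t)\le\underline v\exp\big(\frac{\alpha+\beta}2\sum_{s<t}\|\mathbf d^s\|^2\big)$. Take $m=6$ and $K=2\underline v$. By induction and Lemma B.1(c) with $p=2$, AEPG generates a $K$-run for small $\varepsilon$.

Every possible projection lies in $[-3,3]^6$, so intersecting $\Omega_6$ with this box changes nothing. If all $f_i$ equal $f$, the SPIDER estimator is exact, and AEPG-SPIDER generates the same iterates. $\square$

**Theorem 3.4.** Let $p>1$. Choose an even $m\ge6$ with $(2m-1)(p-1)\ge2$, and take $K=2\underline v$. By induction and Lemma B.1(c), the rule generates a $K$-run for small $\varepsilon$. This run is bounded and does not converge.

Let $p\le1$. If the factors are bounded, then $\sum_t\|\mathbf d^t\|^p<\infty$, so the run has finite length. Otherwise they tend to infinity, and we apply Lemma A.3 with $q=1$ and $\Lambda=L$. Part (b) gives $\mathbf d^t\to\mathbf 0$, so the ratio of consecutive factors tends to one. Part (c) then gives finite length. $\square$

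## C Proof of Theorem 4.1

Here $C$ denotes constants that depend only on $L,\Delta,\underline v,\alpha$. From (5), smoothness and Young's inequality,
$$F(\mathbf x^{t+1})\le F(\mathbf x^t)-\big(\tfrac{v^t}2-L\big)\|\mathbf d^t\|^2+\tfrac1{2L}\|\mathbf e^t\|^2. \tag{18}$$
Inequality (5) also gives $\frac{v^t}4\|\mathbf d^t\|^2\le h(\mathbf x^t)-\inf h+\|\mathbf g^t\|^2/v^t$. Since $\|\nabla f\|^2\le2L(f-\inf f)$, we obtain
$$\|\mathbf d^t\|^2\le C\big(F(\mathbf x^t)-\inf f-\inf h+\|\mathbf e^t\|^2\big). \tag{19}$$
By induction, these quantities are bounded for each fixed $t$, and hence integrable.

**Step 1: the estimator.** If $q\nmid t$, the conditional expectation of $\|\mathbf e^t\|^2$ given the past is at most $\|\mathbf e^{t-1}\|^2+\frac{L^2}q\|\mathbf d^{t-1}\|^2$ (Fang et al., 2018). If $q\mid t$, then $\mathbf e^t=\mathbf 0$. Let $A_0\supseteq A_1\supseteq\cdots$ be events, with $A_t$ determined before $\mathcal I^t$ is drawn. Unrolling within each epoch gives
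$$\textstyle\sum_{t\le T}\mathbb E[1_{A_t}\|\mathbf e^t\|^2]\le L^2\sum_{1\le t\le T}\mathbb E[1_{A_t}\|\mathbf d^{t-1}\|^2]. \tag{20}$$

**Step 2: the initial phase.** Take $A_t=\{\alpha D_t\le6L\}$ and $\mathcal E\triangleq\sum_t1_{A_t}\|\mathbf e^t\|^2$. By (20), $\mathbb E[\mathcal E]\le6L^3/\alpha$. On $A_t$, (18) gives
$$F(\mathbf x^t)\le F(\mathbf x^0)+6L^2/\alpha+\mathcal E/(2L),$$
and so (19) gives $\|\mathbf d^t\|^2\le C(1+\mathcal E)$. The steps for which $A_{t+1}$ holds have total squared length at most $6L/\alpha$. At most one further step has $A_t$ true. Therefore $\mathbb E[\sum_t1_{A_t}\|\mathbf d^t\|^2]\le C$.

**Step 3: the total decrease.** Sum (18), and apply (20) with every event equal to the whole space:
$$\mathbb E\big[\textstyle\sum_{t<T}\frac{v^t-3L}2\|\mathbf d^t\|^2\big]\le\Delta.$$
Outside $A_t$ we have $v^t>6L$, so $\frac{v^t-3L}2\ge\frac{v^t}4-\frac{3L}21_{A_t}$. Let $G\triangleq\sum_tv^t\|\mathbf d^t\|^2$ and $D\triangleq D_\infty\le G/\underline v$. Step 2 now gives $\mathbb E[G]\le C$, and then (20) gives $\sum_t\mathbb E\|\mathbf e^t\|^2\le C$.

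**Step 4: the residuals.** By (6),
$$\|\partial F(\mathbf x^{t+1})\|\le(L+\underline v+\alpha D_t+c_t)\|\mathbf d^t\|+\|\mathbf e^t\|.$$
The Cauchy–Schwarz inequality gives $R_T\le\sqrt{TD}$ and
$$\textstyle\sum_{t<T}(\underline v+\alpha D_t)\|\mathbf d^t\|\le\sqrt{T(\underline v+\alpha D)G}.$$
For the cap, use $\|\mathbf d^t\|\le\sqrt D$ and telescope:
$$\sum_{t<T}\frac{\|\mathbf d^t\|}{\sqrt{1+R_t}}\le\sum_{t<T}\frac{R_{t+1}-R_t}{\sqrt{1+R_{t+1}}}+\sqrt D\le2\sqrt{R_T}+\sqrt D.$$
Hence $\sum_{t<T}c_t\|\mathbf d^t\|\le\sqrt T(2D^{1/4}+\sqrt D)$. Each of these bounds is at most $C\sqrt T(1+G)$. Moreover, $\sum_{t<T}\mathbb E\|\mathbf e^t\|\le C\sqrt T$. Taking expectations proves the inequality.

Finally, $T$ iterations use at most $N\lceil T/q\rceil+(2q+2)T=\mathcal O(N+\sqrt NT)$ component gradients. $\square$

## D Proofs for Section 5

### D.1 Proof of Theorem 5.2

On every run, $D_\infty<\infty$. Otherwise $v^t\to\infty$, and Lemma A.3(b) with $\Lambda=L$ gives a contradiction. It follows that $\mathbf d^t\to\mathbf 0$ and $R_t=o(\sqrt t)$. Hence
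$$c_t\to\infty,\qquad c_{t+1}/c_t\to1.$$
Under both options $k_{t+1}-k_t\to0$; for Option P this holds because $\Lambda_t$ increases to a limit $\Lambda_\infty\le L+1$. Therefore $v^{t+1}/v^t\to1$.

**Part (a).** If a bounded run had infinite length, then $k_t\to\infty$, and so $v^t\to\infty$. Lemma A.3(c) with $\Lambda=L$ would then give finite length, a contradiction.

**Part (b).** Each function $\ell_t(i,\cdot)$ is $L$-Lipschitz. Fix rationals $0<s<s'$. Whenever $M_t>s'$, the probe at time $t$ exceeds $s$ with conditional probability at least $\frac1N\min\{\frac12,\frac{s'-s}L\}$. By the conditional Borel–Cantelli lemma, almost surely some probe exceeds $s$ if $M_t>s'$ infinitely often. Taking all rational pairs,
$$\limsup_tM_t\le\Lambda_\infty-1\quad\text{almost surely}.$$
Put $\Lambda=\Lambda_\infty-\frac12$. For large $t$ we have $M_t\le\Lambda\le\Lambda_t$ and $c_t\ge k_t$, so $v^t\ge4q\Lambda$. Lemma A.3(c) gives finite length.

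**Stationarity of the limit.** On a run of finite length, $v^t$ is bounded and $\mathbf e^t\to\mathbf 0$. Lemma A.3(a) bounds $F_j$ from above, so $F(\mathbf x^\infty)<\infty$ by lower semicontinuity. Comparing $\mathbf x^{t+1}$ with $\mathbf x^\infty$ in the proximal subproblem gives
$$h(\mathbf x^{t+1})\le h(\mathbf x^\infty)+\langle\mathbf g^t,\mathbf x^\infty-\mathbf x^{t+1}\rangle+\tfrac{v^t}2\|\mathbf x^\infty-\mathbf x^t\|^2.$$
Together with lower semicontinuity, this shows that $F(\mathbf x^t)\to F(\mathbf x^\infty)$. The subgradients in (6) tend to zero, so $\mathbf 0\in\partial F(\mathbf x^\infty)$. $\square$

### D.2 Proof of Theorem 5.3

By Appendix D.1, almost every bounded run satisfies the hypotheses of Lemma A.3(c), with $\nu_j$ bounded and $F_\infty=F(\mathbf x^\infty)$. If $F_j=F_\infty$ for some large $j$, the iterates are eventually constant and all three claims hold.

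Otherwise (8) holds with $\varphi(s)=\tilde cs^{1-\tilde\sigma}$. The KL inequality and (7) also give
$$(F_j-F_\infty)^{\tilde\sigma}=\mathcal O(X_{j-1}).$$
For $\tilde\sigma=0$ this contradicts $X_j\to0$, which proves (a). For $\tilde\sigma>0$, substituting into (8) gives, for large $j$,
$$S_j\le C(S_{j-1}-S_j)^u,\qquad u\triangleq\min\Big\{1,\frac{1-\tilde\sigma}{\tilde\sigma}\Big\}.$$
If $\tilde\sigma\le\frac12$, then $u=1$ and $S_j\le\frac C{1+C}S_{j-1}$. If $\tilde\sigma>\frac12$, Lemma A.2 gives $S_j=\mathcal O(j^{-(1-\tilde\sigma)/(2\tilde\sigma-1)})$. Since $\|\mathbf x^t-\mathbf x^\infty\|\le S_{\lfloor t/q\rfloor}$, parts (b) and (c) follow. $\square$
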